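\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\ii}{\mathrm{i}}

\title{Minimax rates for the shift of a symmetric Lipschitz signal\\ under irregular noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bercu and Fraysse estimate the shift of an unknown symmetric periodic function, observed at random times, at the rate $n^{-1/2}$. We study how far this rate can be improved, according to the law of the noise. We assume that the function is Lipschitz with first Fourier coefficient bounded below, that the design density is known and bounded above and below, and that the noise has finite variance. The noise has index $\alpha$ if the squared Hellinger distance between its law and the translate by $t$ is of order $|t|^\alpha$. For every known noise law of index $\alpha\in(1/2,2]$, the minimax rate is $n^{-3/(2+2\alpha)}$. For $0<\alpha<1/2$, the index does not determine the rate: it lies between $n^{-2/(1+2\alpha)}$ and $n^{-3/(2+2\alpha)}$, and both ends occur. No noise law allows a rate faster than $n^{-2}$, and every law with an atom gives exactly this rate. The lower bounds rest on a reduction to one posterior predictive distribution and on a Hellinger inequality for convolutions.
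\end{abstract}

\section{Introduction}

The phase of a periodic signal often has to be estimated when its waveform is unknown. The measurement errors need not be close to Gaussian: they may be bounded, one-sided, or exactly zero for part of the time. We consider the semiparametric regression model
\begin{equation}\label{model}
Y_i=f(X_i-\theta)+\eps_i,\qquad 1\le i\le n,
\end{equation}
in which the shape $f$ is unknown, even and $1$-periodic, and the shift $\theta$ is to be estimated. The times $(X_i)$ are i.i.d., and the errors $(\eps_i)$ are i.i.d.\ with law $\mu$ and independent of the times.

Bercu and Fraysse \cite{BF} showed that a Robbins--Monro algorithm estimates $\theta$ at the rate $n^{-1/2}$. Their setting has two distinctive features: the times are random, and $\mu$ is subject only to moment conditions. Fraysse \cite{Fr} then treated an unknown design density. In Gaussian white noise, Dalalyan, Golubev and Tsybakov \cite{DGT} showed that not knowing a smooth shape costs only a second-order term in the risk. The related results on curve alignment \cite{GLM,Vi} also concern the rate $n^{-1/2}$.

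For irregular noise, much faster rates are possible when $f$ is known. If the squared Hellinger distance between $\mu$ and its translate by $t$ is of order $|t|^\alpha$, the parametric rate is $n^{-1/\alpha}$; see \cite{IH,LC}, and \cite{BBS} for regression. For unknown $f$, the closest result we know is that of Rei{\ss} and Selk \cite{RS}, who build on Korostelev and Tsybakov \cite{KT}. For one-sided errors of exponential type, where $\alpha=1$, they estimate linear functionals of a $\beta$-H\"older function at the optimal rate $n^{-(\beta+1/2)/(\beta+1)}$, which is $n^{-3/4}$ for $\beta=1$. Their lower bound perturbs the function independently on small intervals. This is not possible in \eqref{model}, where each perturbation has a mirror image whose position carries information on $\theta$. To our knowledge, the minimax rate in \eqref{model} with irregular noise has not been determined before.

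We work with Lipschitz shapes, as in hypothesis $(\cH_3)$ of \cite{BF}; the precise assumptions are in Section~\ref{s2}. For every known noise law of index $\alpha>1/2$, we show that the minimax rate is
\[
n^{-3/(2+2\alpha)}.
\]
Nothing is assumed about the kind or the number of singularities of $\mu$. For $\alpha<2$, this rate is faster than $n^{-1/2}$ and slower than $n^{-1/\alpha}$. Thus the unknown shape, which costs nothing to first order in the Gaussian case, now costs a power of $n$. The rate arises as follows. The level of the signal can be found within $w=n^{-1/(1+\alpha)}$ on each of $1/w$ windows. Symmetry removes the effect of the bias, and averaging gives $w^{3/2}$.

A second source of information takes over below $\alpha=1/2$. About $n^2d$ pairs of observation times are mirror images of each other up to an error $d$. For gamma noise of shape $\alpha$, a fraction $d^{2\alpha}$ of these pairs also have errors that agree within $d$. Such pairs exist down to
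\[
d=n^{-2/(1+2\alpha)},
\]
and we show that this is the minimax rate. However, for each $0<\alpha<1/2$ we also construct a noise law of the same index for which the minimax rate is still $n^{-3/(2+2\alpha)}$. So the Hellinger index, which determines the parametric rate, determines the exponent of the semiparametric rate exactly when $\alpha\ge1/2$.

Most of the work is in the lower bounds. Changing $\theta$ into $-\theta$ amounts to changing the signs of all the $X_i$. Enflo's inequality on the discrete cube \cite{En} therefore reduces the problem to the law of one new observation given the others. This law is the convolution of $\mu$ with a posterior distribution. We bound the roughness of that posterior under a multiscale prior, and we prove that Hellinger moduli of continuity essentially multiply under convolution.

Section~\ref{s2} states the lower bounds and Section~\ref{s3} presents two estimators. Section~\ref{s4} collects the resulting minimax rates. The proofs occupy Sections~\ref{s5} and~\ref{s6}.

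\section{Lower bounds for the shift}\label{s2}

Throughout, $\mu$ is centered with finite variance. We fix $\lambda>0$ and $L>4\pi\lambda$, and make the following hypotheses.
\begin{itemize}
\item[$(\cH_1)$] The $X_i$ have a known density $g$ on $[-1/2,1/2]$, with $0<\inf g\le\sup g<\infty$.
\item[$(\cH_2)$] We have $|\theta|<1/4$, and $f$ belongs to the class $\cF$ of even, $1$-periodic, $L$-Lipschitz functions such that $|f|\le L$ and
\[
f_1=\int_{-1/2}^{1/2}f(x)\cos(2\pi x)\,dx\ge\lambda .
\]
\end{itemize}
Estimators may be randomized and, unless stated otherwise, may depend on $\mu$. A sequence $(\delta_n)$ is a \emph{lower rate} if, for some $\eta>0$,
\[
\liminf_{n\to\infty}\ \inf_{\wh\theta_n}\ \sup_{\theta,f}\ \Prob(|\wh\theta_n-\theta|\ge\eta\delta_n)\ge\frac14 .
\]
It is \emph{attained} by $(\wh\theta_n)$ if
\[
\lim_{A\to\infty}\ \limsup_{n\to\infty}\ \sup_{\theta,f}\ \Prob(|\wh\theta_n-\theta|>A\delta_n)=0 .
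\]
A lower rate that is attained is the \emph{minimax rate}.

We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For a law or a density $\nu$ on $\R$, let $\nu_t$ be its translate by $t$, and put
\[
h_\nu(t)=\sup_{|v|\le t}H(\nu,\nu_v).
\]
This function is nondecreasing, subadditive and at most $\sqrt2$. Convolving $\nu$ with another law cannot increase it. We say that $\mu$ has \emph{index} $\alpha\in(0,2]$ if $H^2(\mu,\mu_t)\asymp|t|^\alpha$ for $|t|\le1$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $\|x\|$ is the distance from $x$ to $\Z$.

\begin{theorem}\label{tlow}
Assume $(\cH_1)$ and $(\cH_2)$. Suppose that, for some $\alpha\in[0,2]$,
\begin{equation}\label{hmu}
h_\mu(t)^2\le Ct^\alpha\qquad\text{for all }t>0.
\end{equation}
Then a lower rate is given by
\[
\delta_n=\begin{cases}
n^{-3/(2+2\alpha)}&\text{if }\alpha>1/2,\\
n^{-1}(\log n)^{-3/2}&\text{if }\alpha=1/2,\\
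n^{-2/(1+2\alpha)}&\text{if }\alpha<1/2.
\end{cases}
\]
\end{theorem}

\begin{rem}
Every law satisfies \eqref{hmu} with $\alpha=0$. Hence $n^{-2}$ is always a lower rate, even when there is no noise.
\end{rem}

The next result shows that the first of these three rates can persist below $\alpha=1/2$.

\begin{theorem}\label{tchirp}
Assume $(\cH_1)$ and $(\cH_2)$. Let $0<\alpha\le1/2$, and let $\mu$ have a density proportional to
\begin{equation}\label{chirp}
2e^{-|y|}+(1-|y|)_+\sin\bigl(|y|^{1-1/\alpha}\bigr).
\end{equation}
Then $\mu$ has index $\alpha$, and $n^{-3/(2+2\alpha)}$ is a lower rate.
\end{theorem}

The central limit theorem for the shift in \cite{BF} needs no smoothness of $f$. In that generality its rate cannot be improved, whatever the noise.

\begin{theorem}\label{trough}
Assume $(\cH_1)$ and $(\cH_2)$, with the Lipschitz condition removed from the definition of $\cF$. Then the minimax rate is $n^{-1/2}$ for every $\mu$.
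\end{theorem}

These three theorems are proved in Section~\ref{s5}.

\section{Estimation of the shift}\label{s3}

We first reduce to the uniform design. If observation $i$ is kept with probability $\inf g/g(X_i)$, the retained times are uniform. Conversely, keeping a uniform time $X_i$ with probability $g(X_i)/\sup g$ produces the design $g$. In both directions, $n$ observations yield $\lfloor cn\rfloor$ observations of the other model with probability tending to one, uniformly in $(\theta,f)$. Replacing $n$ by $cn$ does not affect our rates. \emph{From now on we take $g=1$, for the lower bounds as well as the upper bounds.}

We shall use the following elementary fact, where $\arg$ takes values in $(-\pi,\pi]$. If $|\theta|<1/4$ and $r\ge\lambda/2$, then
\begin{equation}\label{arg}
|(2\pi)^{-1}\arg z-\theta|\le C\,|z-re^{2\pi\ii\theta}|\qquad\text{for all }z\in\mathbb C.
\end{equation}
Since $\E[Y_1e^{2\pi\ii X_1}]=f_1e^{2\pi\ii\theta}$, it gives
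\begin{equation}\label{prelim}
\E(\widetilde\theta_n-\theta)^2\le\frac Cn,\qquad\text{where}\quad
\widetilde\theta_n=\frac1{2\pi}\arg\sum_{i=1}^nY_ie^{2\pi\ii X_i}.
\end{equation}

Our first estimator replaces the responses in \eqref{prelim} by local estimates of the signal. The idea of averaging local estimates with no loss from their bias is that of \cite{RS}. The local estimates come from robust tests, following Le Cam \cite{LC} and Birg\'e \cite{Bi}. We may suppose that the sample size is Poisson with mean $n$, since a sample of size $2n$ contains such a sample with probability tending to one.

Let $w=n^{-1/(1+\alpha)}$ and $\Gamma=w\Z\cap[-L,L]$. For distinct $u,v\in\Gamma$, choose versions of
\[
\psi_{uv}=\frac{d(\mu_v-\mu_u)}{d(\mu_v+\mu_u)}
\]
with $|\psi_{uv}|\le1$ and $\psi_{vu}=-\psi_{uv}$. Say that $v$ \emph{beats} $u$ at $x$ if $\sum_{\|X_i-x\|\le w}\psi_{uv}(Y_i)\ge0$. Let $R_x(u)$ be the largest distance from $u$ to a point that beats it at $x$, or $0$ if there is none. Let $\wh m(x)$ be the smallest minimizer of $R_x$ on $\Gamma$, and set
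\begin{equation}\label{est1}
\wh\theta_n=\frac1{2\pi}\arg\int_{-1/2}^{1/2}\wh m(x)e^{2\pi\ii x}\,dx .
\end{equation}

\begin{theorem}\label{tloc}
Assume $(\cH_1)$ and $(\cH_2)$, and suppose that $\mu$ is known and has index $\alpha\in(0,2]$. Then the estimator \eqref{est1} attains the rate $n^{-3/(2+2\alpha)}$.
\end{theorem}

Our second estimator uses pairs of nearly symmetric times. Close pairs of random design points play a similar role in variance estimation \cite{SGWH}. Let $\psi(y)=ye^{-y^2/2}$, fix a constant $B$, and put
\begin{equation}\label{defT}
T(t,d)=\sum_{i\ne j}\mathbf 1_{\{\|X_i+X_j-2t\|\le d\}}\,
\sin\bigl(2\pi(X_i-t)\bigr)\,\psi\Bigl(\frac{Y_j-Y_i}{Bd}\Bigr).
\end{equation}
The sine weight is the one used in \cite{BF}. Let $d_k=2^{-k}$ and $k_0=\lfloor\frac14\log_2n\rfloor$, and start from $t_{k_0}=\widetilde\theta_n$. For $k>k_0$, let $t_k$ be the smallest $t\in d_k\Z$ such that
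\[
|t-t_{k-1}|\le6d_k\qquad\text{and}\qquad T(t,d_k)>0,
\]
and let $t_k=t_{k-1}$ if there is no such $t$. The sequence $(t_k)$ converges, and we call its limit $\theta_n^*$.

\begin{theorem}\label{tpair}
Assume $(\cH_1)$ and $(\cH_2)$. Suppose that, for some $0\le\alpha<1/2$,
\begin{equation}\label{coll}
\Prob(|\eps_1-\eps_2|\le t)\asymp t^{2\alpha}\qquad\text{for }0<t\le1.
\end{equation}
Then, for every sufficiently large constant $B$, the estimator $\theta_n^*$ attains the rate $n^{-2/(1+2\alpha)}$.
\end{theorem}

Both theorems are proved in Section~\ref{s6}.

\begin{rem}
Apart from the requirement that $B$ be large enough, $\theta_n^*$ uses neither $\mu$ nor $\alpha$.
\end{rem}

\section{Minimax rates and examples}\label{s4}

\begin{corollary}\label{cor}
Assume $(\cH_1)$ and $(\cH_2)$, and let $\mu$ be known.
\begin{enumerate}
\item If $\mu$ has index $\alpha>1/2$, the minimax rate is $n^{-3/(2+2\alpha)}$.
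\item If $\mu$ has index $1/2$, then $n^{-1}$ is attained and $n^{-1}(\log n)^{-3/2}$ is a lower rate.
\item If $\mu$ has index $\alpha<1/2$, then $n^{-3/(2+2\alpha)}$ is attained and $n^{-2/(1+2\alpha)}$ is a lower rate. The former is the minimax rate for the law \eqref{chirp}. The latter is the minimax rate for the centered gamma law of shape $\alpha$, which also has index $\alpha$.
\item If $\mu$ has an atom, the minimax rate is $n^{-2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
A law with an atom satisfies \eqref{coll} with $\alpha=0$. In view of the theorems above, it only remains to examine the gamma density $p(y)=y^{\alpha-1}e^{-y}/\Gamma(\alpha)$, $y>0$. For $0<\alpha<2$ and $0<t\le1$,
\[
\int_0^tp\ \le\ H^2(p,p_t)\ \le\ 2\int_0^{2t}p+t^2\int_t^\infty\bigl((\sqrt p)'\bigr)^2 ,
\]
and both sides are of order $t^\alpha$. For $\alpha<1/2$ the density is decreasing, so
\[
\Bigl(\int_0^tp\Bigr)^2\le\Prob(|\eps_1-\eps_2|\le t)\le\Bigl(\int_0^{2t}p\Bigr)^2+2t\int_t^\infty p^2 ,
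\]
and both sides are of order $t^{2\alpha}$.
\end{proof}

For comparison, suppose that $f\in\cF$ is known and that $\mu$ has index $\alpha$. The difference $f(\cdot-\theta)-f(\cdot-\theta')$ is of order $|\theta-\theta'|$ in both $L^2$ and $L^\infty$. The squared Hellinger distance for one observation is therefore of order $|\theta-\theta'|^\alpha$, and the classical parametric rate \cite{IH,LC} is $n^{-1/\alpha}$. The table gives some cases.

\begin{center}
\begin{tabular}{lccc}
\hline
Noise & Index & $f$ known & $f$ unknown\\
\hline
Gaussian & $2$ & $n^{-1/2}$ & $n^{-1/2}$\\
Uniform or exponential & $1$ & $n^{-1}$ & $n^{-3/4}$\\
Law \eqref{chirp} with $\alpha=1/2$ & $1/2$ & $n^{-2}$ & $n^{-1}$\\
Law \eqref{chirp} with $\alpha=1/4$ & $1/4$ & $n^{-4}$ & $n^{-6/5}$\\
Gamma of shape $1/4$ & $1/4$ & $n^{-4}$ & $n^{-4/3}$\\
\hline
\end{tabular}
\end{center}

\begin{rem}
We do not determine the logarithmic factor for a general law of index $1/2$, nor the exact rate for every law of smaller index. We also leave open whether Theorem~\ref{tloc} holds when $\mu$ is unknown.
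\end{rem}

\section{Proofs of the lower bounds}\label{s5}

We draw $f$ at random in the class, and denote by $P_+$ and $P_-$ the resulting laws of the sample for $\theta=\delta$ and $\theta=-\delta$. The total variation distance is at most $H$. So if $H(P_+,P_-)\le1/4$, every estimator errs by at least $\delta$ with probability at least $3/8$ for some $(\theta,f)$. We take $\delta=\eta\delta_n$ with $0<\eta<1$, and show that $H(P_+,P_-)$ is small when $\eta$ is small and $n$ is large. No constant below depends on $\eta$.

We may assume that $\mu$ has a positive density $p$. This holds in Theorem~\ref{tchirp}. In the other two theorems, our priors and bounds depend on $\mu$ at most through $\alpha$ and the constant in \eqref{hmu}. We can therefore replace $\mu$ by $\mu*\mathcal N(0,s^2)$ and let $s\to0$, because $H$ is lower semicontinuous under weak convergence.

\subsection{Three lemmas}

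Write $X=X_n$, and let $D=(X_i,f(X_i-\delta)+\eps_i)_{i<n}$ be the first $n-1$ observations under $P_+$.

\begin{lemma}\label{lcube}
Let $f$ be any random even function, independent of the times and the errors. Let $\Pi_\pm$ be the law of $(D,X,f(X\pm\delta)+\eps_n)$. Then
\[
H^2(P_+,P_-)\le n\,H^2(\Pi_+,\Pi_-).
\]
\end{lemma}

\begin{proof}
Let $\Phi$ map $\{-1,1\}^n$ into a Hilbert space, let $s$ be uniform on this cube, and let $s^{(i)}$ be $s$ with its $i$th sign changed. Enflo's inequality states that
\[
\E|\Phi(s)-\Phi(-s)|^2\le\sum_{i=1}^n\E|\Phi(s)-\Phi(s^{(i)})|^2 .
\]
Indeed, in terms of the Walsh coefficients $\Phi_I$, the two sides are $4\sum_{|I|\text{ odd}}|\Phi_I|^2$ and $4\sum_I|I|\,|\Phi_I|^2$.

For $x\in\R^n$, let $Q_x$ be the density of $(f(x_i-\delta)+\eps_i)_{i\le n}$, with $f$ integrated out. Put $\mathbf X=(X_1,\dots,X_n)$. Given $\mathbf X$, the responses have density $Q_{\mathbf X}$ under $P_+$. Since $f$ is even, they have density $Q_{-\mathbf X}$ under $P_-$. Given $|X_1|,\dots,|X_n|$, the signs of the $X_i$ are uniform on the cube. Applying the inequality to $\sqrt{Q_{\mathbf X}}\in L^2(\R^n)$ gives
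\[
H^2(P_+,P_-)=\E H^2(Q_{\mathbf X},Q_{-\mathbf X})\le\sum_{i=1}^n\E H^2(Q_{\mathbf X},Q_{\mathbf X^{(i)}}).
\]
By exchangeability, each term of the sum equals $H^2(\Pi_+,\Pi_-)$.
\end{proof}

The second lemma concerns convolutions. It is related to the fact that the convolution of three densities of bounded variation has finite Fisher information \cite{BCG}. Its proof uses the dyadic telescoping of Young integration \cite{Yo,FP}, with Riemann sums chosen so that their errors are controlled by the convolution itself.

\begin{lemma}\label{lconv}
For all densities $q$ and $p$ on $\R$ and all $t>0$,
\[
h_{q*p}(t)\le20\sum_{k\ge0}2^{-k}\,h_q(2^kt)\,h_p(2^kt).
\]
\end{lemma}

\begin{proof}
Let $P=q*p$ and $|v|\le t$. Fix $y$ such that $P(y)$ and $P(y+v)$ are finite. Put $A(u)=\sqrt{q(u)}$ and $B(u)=\sqrt{p(y-u)}$, so that
\[
P(y)=\int A^2(u)B^2(u)\,du,\qquad P(y+v)=\int A^2(u+v)B^2(u)\,du .
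\]
For $z\in\R$, define
\[
\Xi(u,u')=\min\{B^2(u),B^2(u')\}\bigl(A^2(u')-A^2(u)\bigr),\qquad F(z)=\int\Xi(u,u+z)\,du .
\]
Since $|\Xi(u,u')|\le(AB)^2(u)+(AB)^2(u')$, we have $|F|\le2P(y)$.

Take three points $u_0,u_1,u_2$, and write $A_i=A(u_i)$ and $B_i=B(u_i)$. As $\Xi$ is antisymmetric, the absolute value of $\Xi(u_0,u_1)+\Xi(u_1,u_2)+\Xi(u_2,u_0)$ does not depend on their order. If $B_0\le B_1\le B_2$, it equals
\[
(B_1^2-B_0^2)\,|A_2^2-A_1^2|\le2(A_1B_1+A_2B_2)(B_1-B_0)|A_2-A_1| .
\]
In every case it is thus at most $2\,\mathrm{osc}A\;\mathrm{osc}B\,\sum_iA_iB_i$, where the oscillations are taken over the three points. Apply this to $u,u+z,u+2z$ and integrate in $u$. The Cauchy--Schwarz inequality gives
\[
|2F(z)-F(2z)|\le6\sqrt{P(y)}\,S_z(y),\qquad\text{where}\quad S_z(y)^2=\int(\mathrm{osc}A)^2(\mathrm{osc}B)^2\,du .
\]
Since $F$ is bounded, telescoping yields
\[
|F(v)|\le\sum_{k\ge0}2^{-k-1}|2F(2^kv)-F(2^{k+1}v)|\le3\sqrt{P(y)}\sum_{k\ge0}2^{-k}S_{2^kv}(y).
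\]
Next, $(B^2(u)-B^2(u+v))_+\le2B(u)|B(u+v)-B(u)|$. Therefore
\begin{align*}
|P(y+v)-P(y)-F(v)|&=\Bigl|\int\bigl(B^2(u)-B^2(u+v)\bigr)_+\bigl(A^2(u+v)-A^2(u)\bigr)\,du\Bigr|\\
&\le2\bigl(\sqrt{P(y)}+\sqrt{P(y+v)}\bigr)S_v(y).
\end{align*}
Together, the last two bounds give
\[
\bigl|\sqrt{P(y+v)}-\sqrt{P(y)}\bigr|\le5\sum_{k\ge0}2^{-k}S_{2^kv}(y).
\]
Finally, in the definition of $S_z$, the factor $\mathrm{osc}A$ is a function of $u$ with $L^2$ norm at most $2h_q(|z|)$. The factor $\mathrm{osc}B$ is a function of $y-u$ with $L^2$ norm at most $2h_p(|z|)$. By Fubini's theorem, $\|S_z\|_2\le4h_q(|z|)h_p(|z|)$. Taking $L^2$ norms in $y$ completes the proof.
\end{proof}

When one factor is smooth, the sum can be replaced by a single term. Let $\kappa(u)=\cos^2(\pi u/2)\mathbf 1_{\{|u|\le1\}}$, which is a probability density, and let $\kappa^{a}(u)=\kappa(u/a)/a$.

\begin{lemma}\label{lsmooth}
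For every density $q$ and all $a,t>0$, we have $h_{q*\kappa^a}(t)\le9\,(t/a)\,h_q(a)$.
\end{lemma}

\begin{proof}
By scaling, take $a=1$. Let $P=q*\kappa$ and $R=\sqrt q*\kappa$, so that $R\le\sqrt P$. Since $\int\kappa'=0$,
\[
P'(y)=\int\bigl(q(y-u)-R^2(y)\bigr)\kappa'(u)\,du .
\]
We have $(\kappa')^2\le\pi^2\kappa$ and $\int(\sqrt{q(y-u)}+R(y))^2\kappa(u)\,du\le4P(y)$. The inequalities of Cauchy--Schwarz and Jensen then give
\begin{align*}
P'(y)^2&\le4\pi^2P(y)\int_{-1}^1\bigl(\sqrt{q(y-u)}-R(y)\bigr)^2du\\
&\le4\pi^2P(y)\int_{-1}^1\!\int\bigl(\sqrt{q(y-u)}-\sqrt{q(y-u')}\bigr)^2\kappa(u')\,du'\,du .
\end{align*}
Hence $\|(\sqrt P)'\|_2^2\le2\pi^2h_q(2)^2\le81\,h_q(1)^2$. It remains to note that $h_P(t)\le t\|(\sqrt P)'\|_2$.
\end{proof}

\subsection{A random shape function}\label{sprior}

Assume \eqref{hmu} with $\alpha<2$. Fix $\gamma\in(\alpha,2)$ and put $\Lambda=18^{2/(2-\gamma)}$. Given a number $a_0>\delta$, depending on $n$, let $a_j=a_0\Lambda^{-j}$, and let $J$ be the first index with $a_J\le\delta$. We shall choose $\gamma$ and $a_0$ so that, for some constant $S$ and all large $n$,
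\begin{equation}\label{cond}
\sum_{j=0}^Jn\,a_j^{1+\alpha}(a_0/a_j)^\gamma\le S,\qquad\text{and}\qquad na_0^\alpha\to\infty .
\end{equation}
Fix $b\in(2\lambda,L/(2\pi))$. Then fix $0<c_0\le1/(2\Lambda)$ such that $2\pi b+4c_0\le L$ and $b/2-4c_0\ge\lambda$. Define the widths
\[
w_j=\frac{S\,(a_j/a_0)^\gamma}{c_0\,n\,a_j^\alpha},\qquad0\le j\le J .
\]
For large $n$, they satisfy
\begin{equation}\label{widths}
\sum_{j=0}^J\frac{a_j}{w_j}\le c_0,\qquad
2\delta\le\frac{a_j}{c_0}\le w_j\le w_0\le1,\qquad
nw_jh_\mu(a_j)^2\le C\Lambda^{-j\gamma}.
\end{equation}
Let $\varphi(u)=\min\{1,(2-|u|)_+\}$ and $\varphi_{jk}(x)=\varphi(\|x\|/w_j-k)$ for integers $k\ge0$. In one period, the support of $\varphi_{jk}$ has measure at most $8w_j$. With independent coefficients $\xi_{jk}$ of density $\kappa$, put
\begin{equation}\label{prior}
f(x)=b\cos(2\pi x)+\sum_{j=0}^J\sum_{k\ge0}a_j\xi_{jk}\varphi_{jk}(x).
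\end{equation}
The double sum is even and periodic. It is bounded by $4\sum a_j\le4c_0$, and its Lipschitz constant is at most $2\sum a_j/w_j\le2c_0$. Hence $f\in\cF$.

Let $k_j$ be an integer nearest to $\|X\|/w_j$. Since $\delta\le w_j/2$, we have $\varphi_{jk_j}(X\pm\delta)=1$. Write
\[
\xi_j=\xi_{jk_j},\qquad U_j=\sum_{l\le j}a_l\xi_l .
\]
\emph{We now condition on $X$ and on all the coefficients other than $\xi_0,\dots,\xi_J$.} All the bounds below are uniform in these fixed values. The variables $f(X-\delta)$ and $f(X+\delta)$ are obtained by adding to $U_J$ two constants that differ by at most $2L\delta$. Let $q$ be the conditional density of $U_J$ given $D$. Revealing the fixed values can only increase $H(\Pi_+,\Pi_-)$. Lemma~\ref{lcube} and subadditivity therefore give
\begin{equation}\label{pred}
H^2(P_+,P_-)\le n\sup\E\,h_{q*p}(2L\delta)^2\le Cn\sup\E\,h_{q*p}(\delta)^2,
\end{equation}
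where the supremum is over the fixed values.

\begin{lemma}\label{lpost}
For all $t\ge\delta$, we have $\E\,h_q(t)^2\le C\min(1,t/a_0)^\gamma$.
\end{lemma}

\begin{proof}
Define $D_j$ in the same way as $D$, after setting $\xi_{j+1},\dots,\xi_J$ to zero in \eqref{prior}. Let $q^{(j)}$ be the conditional density of $U_j$ given $D_j$, and put $M_j(t)^2=\E\,h_{q^{(j)}}(t)^2$. Thus $D_J=D$ and $q^{(J)}=q$.

Given all the coefficients, $D_j$ and $D_{j-1}$ are i.i.d.\ samples. Their regression functions differ by at most $a_j$, on a set of measure at most $8w_j$. The squared Hellinger distance is subadditive over products. So the Hellinger distance between the laws of $(U_j,D_j)$ and $(U_j,D_{j-1})$ is at most
\[
\rho_j=\bigl(8nw_jh_\mu(a_j)^2\bigr)^{1/2}\le C\Lambda^{-j\gamma/2}.
\]
Consider the seminorm $N_t$ defined by
\[
N_t(\Psi)^2=\int\sup_{|v|\le t}\int\bigl(\Psi(u+v,z)-\Psi(u,z)\bigr)^2du\,dz .
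\]
It satisfies $N_t(\Psi)\le2\|\Psi\|_2$. If $\Psi^2$ is the joint density of $(U_j,D_j)$, then $N_t(\Psi)=M_j(t)$. Moreover, $\xi_j$ is independent of $(U_{j-1},D_{j-1})$, so the conditional density of $U_j$ given $D_{j-1}$ is $q^{(j-1)}*\kappa^{a_j}$. The triangle inequality for $N_t$ and Lemma~\ref{lsmooth} now yield
\begin{equation}\label{rec}
M_j(t)\le2\rho_j+\min\Bigl\{M_{j-1}(t),\ \frac{9t}{a_j}M_{j-1}(a_j)\Bigr\},\qquad1\le j\le J .
\end{equation}
Put $x_j=\Lambda^{j\gamma/2}M_j(a_{j+1})$. Since $9\Lambda^{\gamma/2-1}=1/2$, the second bound in \eqref{rec} gives $x_j\le C+x_{j-1}/2$. As $x_0\le\sqrt2$, the $x_j$ are bounded. The first bound in \eqref{rec} then gives
\[
M_J(a_{j+1})\le M_j(a_{j+1})+2\sum_{l=j+1}^J\rho_l\le C\Lambda^{-j\gamma/2},\qquad0\le j\le J .
\]
The lemma follows because $M_J$ is nondecreasing and at most $\sqrt2$.
\end{proof}

\subsection{Proof of Theorem \ref{tlow}}

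If $\alpha=2$, take $f(x)=b\cos(2\pi x)$ with $b$ as above. Then $H^2(P_+,P_-)\le nh_\mu(2L\delta)^2\le C\eta^2$.

If $\alpha<2$, we use the prior \eqref{prior}. From \eqref{pred}, Lemmas~\ref{lconv} and~\ref{lpost}, and Minkowski's inequality,
\begin{equation}\label{master}
H(P_+,P_-)\le C\sqrt n\,\delta\sum_{t\in\{\delta,2\delta,4\delta,\dots\}}t^{\alpha/2-1}\min(1,t/a_0)^{\gamma/2}.
\end{equation}
It remains to choose $\gamma$ and $a_0$.

\emph{Case $1/2<\alpha<2$.} Take $a_0=n^{-1/(1+\alpha)}$, so that $\delta=\eta a_0^{3/2}$ and $na_0^\alpha\to\infty$. Choose
\[
\max(\alpha,2-\alpha)<\gamma<\min(2,1+\alpha).
\]
The terms in \eqref{cond} are $(a_j/a_0)^{1+\alpha-\gamma}$, so their sum is bounded. The terms in \eqref{master} increase geometrically up to $t=a_0$ and decrease geometrically afterwards. Hence
\[
H^2(P_+,P_-)\le Cn\delta^2a_0^{\alpha-2}=C\eta^2 .
\]

\emph{Case $0\le\alpha<1/2$.} Choose $1+\alpha<\gamma<2-\alpha$, and define $a_0$ by $(\delta/a_0)^\gamma=n\delta^{1+\alpha}$. This quantity equals $\eta^{1+\alpha}n^{-1/(1+2\alpha)}$, so $a_0>\delta$, and $na_0^\alpha\ge n\delta^\alpha\to\infty$. The terms in \eqref{cond} are $(\delta/a_j)^{\gamma-1-\alpha}$. Their sum is bounded because $a_J>\delta/\Lambda$. The terms in \eqref{master} decrease geometrically from the first one. Hence
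\[
H^2(P_+,P_-)\le Cn\delta^\alpha(\delta/a_0)^\gamma=Cn^2\delta^{1+2\alpha}=C\eta^{1+2\alpha}.
\]

\emph{Case $\alpha=1/2$.} Take $\gamma=3/2$ and $a_0=(n\log n)^{-2/3}$. Each term in \eqref{cond} equals $1/\log n$, and $J+1\le\log n$ for large $n$, so \eqref{cond} holds. The sum in \eqref{master} is at most $Ca_0^{-3/4}\log n$. Hence
\[
H^2(P_+,P_-)\le Cn^2\delta^2(\log n)^3=C\eta^2 .
\]

In each case it suffices to take $\eta$ small. \qed

\subsection{Proof of Theorem \ref{tchirp}}

Put $\beta=1/\alpha-1$ and $\zeta(y)=(1-|y|)_+\sin(|y|^{-\beta})$. Since $|\zeta(y)|\le e^{-|y|}$, the density $p$ of $\mu$ satisfies $p(y)\asymp e^{-|y|}$. It is even, so $\mu$ is centered. We write $\Delta_tu=u(\cdot+t)-u$, and in this subsection a hat denotes the Fourier transform.

\emph{Step 1: the Fourier transform of $\zeta$.} We claim that
\begin{equation}\label{flat}
|\wh\zeta(\omega)|^2\le C|\omega|^{-1-\alpha}.
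\end{equation}
We use van der Corput's lemma \cite[Chapter VIII, Section 1.2]{St}. For a smooth real phase $\Phi$ on an interval, it bounds $|\int e^{\ii\Phi}u|$ by $CA^{-1/2}(\sup|u|+\int|u'|)$ if $|\Phi''|\ge A$. The same holds with $A^{-1}$ in place of $A^{-1/2}$ if $\Phi'$ is monotone and $|\Phi'|\ge A$.

It suffices to bound $\int_0^1(1-y)e^{\ii\Phi(y)}dy$ for $\Phi(y)=y^{-\beta}+\omega y$ and $|\omega|\ge1$. Split the integral at $y_0=\min\{1,(2\beta/|\omega|)^\alpha\}$. On $(0,y_0)$ we have $\Phi''\ge c|\omega|^{\alpha(\beta+2)}=c|\omega|^{1+\alpha}$. On $(y_0,1)$ we have $|\Phi'|\ge|\omega|/2$. This proves \eqref{flat}.

\emph{Step 2: the index of $\mu$.} For $0<t\le1$,
\[
H^2(\mu,\mu_t)\asymp\int(\Delta_tp)^2(y)\,e^{|y|}\,dy .
\]
The increment of $e^{-|y|}$ is $O(t)$ in this weighted norm, and $\Delta_t\zeta$ is supported in $[-2,2]$. By \eqref{flat} and Plancherel's formula, $\|\Delta_t\zeta\|_2^2\le Ct^\alpha$. This gives the upper bound.

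For the lower bound, let $t$ be small and let $y\in I=[(\beta t)^\alpha,2(\beta t)^\alpha]$. Then
\[
\sin(y^{-\beta})-\sin((y+t)^{-\beta})=2\sin\Phi_-\cos\Phi_+,\qquad 2\Phi_\pm=y^{-\beta}\pm(y+t)^{-\beta}.
\]
By the mean value theorem, $3^{-\beta-1}\le2\Phi_-\le1$. The derivative of $\Phi_+$ is monotone and at least $c/t$ in absolute value, so $\int_I\cos^2\Phi_+=|I|/2+O(t)$. The factor $1-y$ is close to $1$ on $I$, and its increment is $O(t)$. Hence $\|\Delta_t\zeta\|_2^2\ge ct^\alpha$, and $H^2(\mu,\mu_t)\ge ct^\alpha$ for small $t$. This extends to $t\le1$, because $H(\mu,\mu_t)$ is continuous and positive for $t>0$. So $\mu$ has index $\alpha$.

\emph{Step 3: the predictive density.} Use the prior of Section~\ref{sprior} with $\gamma=1$, $a_0=n^{-1/(1+\alpha)}$ and $\delta=\eta a_0^{3/2}$. The terms in \eqref{cond} are $(a_j/a_0)^\alpha$, so this condition holds. Since $q$ is supported in $[-1,1]$, we have $q*p(y)\ge ce^{-|y|}$. Arguing as in Step 2, we get
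\[
h_{q*p}(\delta)^2\le C\delta^2+C\int\min(1,\delta^2\omega^2)\,|\omega|^{-1-\alpha}\,|\wh q(\omega)|^2\,d\omega .
\]
Furthermore,
\[
\min(1,\delta^2\omega^2)\,|\omega|^{-1-\alpha}\le C\delta^2\int_\delta^\infty|e^{\ii\omega t}-1|^2\,t^{\alpha-2}\,dt ,
\]
as one sees by restricting the integral to $[t_0,2t_0]$ with $t_0=\max(\delta,1/|\omega|)$. Therefore
\begin{equation}\label{l2}
h_{q*p}(\delta)^2\le C\delta^2\Bigl(1+\int_\delta^\infty\|\Delta_tq\|_2^2\,t^{\alpha-2}\,dt\Bigr).
\end{equation}

\emph{Step 4: the size of the posterior density.} We claim that, for each fixed $r>1$,
\begin{equation}\label{lr}
\E\int q^r\le Ca_0^{1-r}.
\end{equation}
By Jensen's inequality, conditioning also on $\xi_1,\dots,\xi_J$ can only increase the left side. After this conditioning, $U_J$ equals $a_0\xi_0$ plus a constant. Let $\ell_\xi$ be the density of $D$ when $\xi_0=\xi$, and let $\bar\ell=\int\ell_\xi\kappa(\xi)\,d\xi$. The posterior density of $\xi_0$ is $\kappa(\xi)\ell_\xi/\bar\ell$. Using $\kappa\le1$ and the convexity of $x\mapsto x^{1-r}$, we obtain
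\[
a_0^{r-1}\,\E\int q^r\le\int\kappa(\xi)^r\Bigl(\int\ell_\xi^r\,\bar\ell^{\,1-r}\Bigr)d\xi
\le\sup_{|\xi|,|\xi'|\le1}\int\ell_\xi^r\,\ell_{\xi'}^{1-r},
\]
where the last two expressions are averaged over $\xi_1,\dots,\xi_J$. The regression functions for $\xi$ and $\xi'$ differ by at most $2a_0$, on a set of measure at most $8w_0$. The likelihood ratio of one observation is bounded, since $p(y)\asymp e^{-|y|}$. On bounded subsets of $[0,\infty)$ we have $x^r\le1+r(x-1)+C(\sqrt x-1)^2$. Consequently, by \eqref{widths},
\[
\int\ell_\xi^r\,\ell_{\xi'}^{1-r}\le\bigl(1+Cw_0h_\mu(2a_0)^2\bigr)^{n-1}\le C,
\]
which proves \eqref{lr}.

\emph{Step 5: conclusion.} Let $s=1-\alpha/2$ and $r=(2-s)/(1-s)$. Pointwise,
\[
(\Delta_tq)^2\le|\Delta_t\sqrt q|^{2s}\bigl(\sqrt q+\sqrt{q(\cdot+t)}\bigr)^{4-2s}.
\]
For $t\ge\delta$, H\"older's inequality, Lemma~\ref{lpost} and \eqref{lr} give
\[
\E\|\Delta_tq\|_2^2\le C\bigl(\E\,h_q(t)^2\bigr)^s\Bigl(\E\int q^r\Bigr)^{1-s}\le Ca_0^{-1}\min(1,t/a_0)^s .
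\]
Since $s+\alpha>1$ and $\alpha<1$, the integral in \eqref{l2} has expectation at most $Ca_0^{\alpha-2}$. By \eqref{pred},
\[
H^2(P_+,P_-)\le Cn\delta^2a_0^{\alpha-2}=C\eta^2 ,
\]
and it suffices to take $\eta$ small. \qed

\subsection{Proof of Theorem \ref{trough}}

The upper bound is \eqref{prelim}, which does not use the Lipschitz condition. For the lower bound, we let a rapidly oscillating shape act as additional noise, in the spirit of Robins and Ritov \cite{RR}. Fix $b$ and $c_0>0$ with $2\pi b+4c_0\le L$ and $b/2-4c_0\ge\lambda$. Put
\[
f(x)=b\cos(2\pi x)+c_0\,\xi_{\lfloor N\|x\|\rfloor},
\]
where the $\xi_k$ are independent with density $\kappa$. Keep $n$ and $\delta$ fixed and let $N\to\infty$. With probability tending to one, the times are such that the coefficients used at $X\pm\delta$ do not enter $D$. On this event, the two conditional laws of the last response in Lemma~\ref{lcube} are translates of $\kappa^{c_0}*\mu$, by amounts that differ by at most $2L\delta$. Lemmas~\ref{lcube} and~\ref{lsmooth} give $\limsup_NH^2(P_+,P_-)\le Cn\delta^2=C\eta^2$. \qed

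\section{Proofs of the upper bounds}\label{s6}

All the constants in this section are uniform in $(\theta,f)$.

\subsection{Proof of Theorem \ref{tloc}}

The function $t\mapsto H(\mu,\mu_t)$ is continuous and vanishes only at $0$. So $H^2(\mu,\mu_t)\asymp|t|^\alpha$ on the whole interval $|t|\le2L$.

Fix $x$. The responses $Y_i$ with $\|X_i-x\|\le w$ form a Poisson process of intensity $2nw\,\nu^x$, where
\[
\nu^x=\frac1{2w}\int_{-w}^w\mu_{f(x-\theta+z)}\,dz .
\]
Choose $u\in\Gamma$ within $w$ of $f(x-\theta)$. By convexity, $H^2(\nu^x,\mu_u)\le Cw^\alpha$. Let $v\in\Gamma$ satisfy $|v-u|=jw$ with $j\ge1$, and put $V=\int\psi_{uv}^2\,d(\mu_u+\mu_v)$. Then
\[
V\ge H^2(\mu_u,\mu_v)\ge c(jw)^\alpha,\qquad\int\psi_{uv}\,d\mu_u=-V/2 .
\]
If $j$ exceeds a suitable constant $j_0$, we have $H(\nu^x,\mu_u)\le\sqrt V/10$. Since $|\psi_{uv}|\le1$, it follows that
\begin{gather*}
\|\psi_{uv}\|_{L^2(\nu^x)}\le\|\psi_{uv}\|_{L^2(\mu_u)}+H(\nu^x,\mu_u)\le1.1\sqrt V,\\
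\int\psi_{uv}\,d\nu^x\le-\frac V2+H(\nu^x,\mu_u)\bigl(\|\psi_{uv}\|_{L^2(\nu^x)}+\|\psi_{uv}\|_{L^2(\mu_u)}\bigr)\le-\frac V4 .
\end{gather*}
We use the exponential formula for Poisson processes, the inequality $e^y\le1+y+y^2$ for $|y|\le1$, and the identity $nw^{1+\alpha}=1$. They give
\[
\Prob(v\text{ beats }u\text{ at }x)\le\exp\Bigl(2nw\int(e^{\psi_{uv}/16}-1)\,d\nu^x\Bigr)\le e^{-nwV/64}\le e^{-cj^\alpha}.
\]
Summing over $v$, we obtain $\E R_x(u)^2\le Cw^2$. Of any two distinct points of $\Gamma$, at least one beats the other. Hence $|\wh m(x)-u|\le\max\{R_x(\wh m(x)),R_x(u)\}=R_x(u)$, and
\begin{equation}\label{locrisk}
\E\bigl(\wh m(x)-f(x-\theta)\bigr)^2\le Cw^2 .
\end{equation}

Let $Z$ be the integral in \eqref{est1}. The law of $\wh m(x)$ is determined by $\nu^x$, and $\nu^{\theta+z}=\nu^{\theta-z}$. Thus $z\mapsto\E\,\wh m(\theta+z)$ is even and periodic. By \eqref{locrisk}, it is within $Cw$ of $f$. It follows that
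\[
\E Z=re^{2\pi\ii\theta}\qquad\text{with }r\ge\lambda-Cw .
\]
The variables $\wh m(x)$ and $\wh m(x')$ are independent when $\|x-x'\|>2w$. So \eqref{locrisk} also gives $\E|Z-\E Z|^2\le Cw^3$. By \eqref{arg}, for large $n$,
\[
\E(\wh\theta_n-\theta)^2\le Cw^3=Cn^{-3/(1+\alpha)},
\]
which proves the theorem. \qed

\subsection{Proof of Theorem \ref{tpair}}

\emph{Step 1: the noise.} Let $K(y)=e^{-y^2/2}$, let $G$ be a standard normal variable, and put
\[
\chi(\omega)=|\E e^{\ii\omega\eps_1}|^2,\qquad I_j(s)=\E[G^j\chi(G/s)],\quad j=0,2,4 .
\]
We have $K(y)=\E\cos(Gy)$ and $\psi(y)=\E[G\sin(Gy)]$. Since $\chi\ge0$, it follows that, for every $u\in\R$,
\begin{equation}\label{taylor}
\E K\Bigl(\frac{u+\eps_2-\eps_1}s\Bigr)\le I_0(s),\qquad
\Bigl|\E\psi\Bigl(\frac{u+\eps_2-\eps_1}s\Bigr)-\frac usI_2(s)\Bigr|\le\frac{|u|^3}{6s^3}I_4(s).
\end{equation}
The first inequality is an equality at $u=0$. So \eqref{coll} gives $I_0(s)\le Cs^{2\alpha}$ for all $s>0$, and $I_0(s)\ge cs^{2\alpha}$ for $s\le1$. Comparing Gaussian densities gives $I_4(s)\le CI_0(s/2)$ and, for $0<\eta<1$,
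\[
\E[\chi(G/s)\mathbf 1_{\{|G|\le\eta\}}]\le C\eta\,I_0(s/\eta)\le C\eta^{1-2\alpha}s^{2\alpha}.
\]
As $\alpha<1/2$, we can fix $\eta$ so that this is at most $I_0(s)/2$ for all $s\le1$. Then $I_2(s)\ge\eta^2I_0(s)/2$. Thus
\begin{equation}\label{I24}
I_2(s)\ge cs^{2\alpha},\qquad I_4(s)\le Cs^{2\alpha}\qquad\text{for }0<s\le1 .
\end{equation}

\emph{Step 2: the mean of $T$.} Let $d\le\min(1/44,1/B)$ and $s=Bd$. Suppose that $\tau=t-\theta$ satisfies $d\le|\tau|\le10d$, and let $W_{ij}$ be the summand in \eqref{defT}. Write $X_1=\theta+z$ and $X_2=\theta-z+v$ modulo $1$. The indicator in $W_{12}$ restricts $v$ to $|v-2\tau|\le d$. Moreover,
\[
Y_2-Y_1=u+\eps_2-\eps_1,\qquad\text{where}\quad u=f(z-v)-f(z),\quad|u|\le21Ld .
\]
Since $f$ is even and periodic,
\[
\int_{-1/2}^{1/2}\sin(2\pi(z-\tau))\bigl(f(z-v)-f(z)\bigr)\,dz=f_1\bigl(\sin(2\pi(v-\tau))+\sin(2\pi\tau)\bigr).
\]
We have $0\le\operatorname{sign}(\tau)(v-\tau)\le11d$. So the right side has the sign of $\tau$, and its absolute value is at least $4\lambda d$. By \eqref{taylor} and \eqref{I24},
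\[
\operatorname{sign}(\tau)\,\E W_{12}\ge2d\Bigl(\frac{4\lambda}BI_2(s)-\frac{(21L)^3}{6B^3}I_4(s)\Bigr)\ge c\,d^{1+2\alpha},
\]
provided that the constant $B$ is large enough. From here on, constants may depend on $B$.

\emph{Step 3: the variance of $T$.} Since $\psi^2\le CK$, \eqref{taylor} gives $\E W_{12}^2\le Cd^{1+2\alpha}$. Next, $|\psi(y)|\le CK(y/2)$. For every $y$, the inequality $(\eps_1-y)^2+(\eps_2-y)^2\ge(\eps_1-\eps_2)^2/2$ yields
\[
\Bigl(\E K\Bigl(\frac{\eps_1-y}{2s}\Bigr)\Bigr)^2
=\E\Bigl[K\Bigl(\frac{\eps_1-y}{2s}\Bigr)K\Bigl(\frac{\eps_2-y}{2s}\Bigr)\Bigr]\le I_0(\sqrt8\,s)\le Cd^{2\alpha}.
\]
Hence $|\E[W_{12}\mid X_i,Y_i]|\le Cd^{1+\alpha}$ for $i=1,2$. Grouping the covariances according to the number of common indices, we get
\[
\operatorname{Var}T(t,d)\le C\bigl(n^2d^{1+2\alpha}+n^3d^{2+2\alpha}\bigr).
\]
Chebyshev's inequality now gives
\begin{equation}\label{sign}
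\Prob\bigl((t-\theta)\,T(t,d)\le0\bigr)\le\frac C{n^2d^{1+2\alpha}}+\frac C{nd^{2\alpha}}.
\end{equation}

\emph{Step 4: the recursion.} Let $E_k$ be the event that $(t-\theta)T(t,d_k)>0$ for every $t\in d_k\Z$ with $d_k\le|t-\theta|\le10d_k$. There are at most $20$ such points and they are not random. So \eqref{sign} bounds $\Prob(E_k^c)$ up to a constant factor.

Suppose that $E_k$ holds and that $|t_{k-1}-\theta|\le2d_{k-1}=4d_k$. Every grid point examined at step $k$ is then within $10d_k$ of $\theta$. Those with $t\le\theta-d_k$ have $T(t,d_k)<0$. The grid point in $[\theta+d_k,\theta+2d_k)$ is examined and has $T(t,d_k)>0$. Hence $|t_k-\theta|\le2d_k$.

By \eqref{prelim}, the initial condition $|t_{k_0}-\theta|\le2d_{k_0}$ fails with probability $O(n^{-1/2})$. Let $\delta_n=n^{-2/(1+2\alpha)}$ and $A\ge1$, and let $k$ be the last index with $d_k\ge A\delta_n$. For large $n$ we have $k>k_0$. Also, $|\theta_n^*-t_k|\le6d_k$ always holds. So if the initial condition and $E_{k_0+1},\dots,E_k$ hold, then $|\theta_n^*-\theta|\le8d_k\le16A\delta_n$. Summing \eqref{sign} over these scales gives
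\[
\Prob(|\theta_n^*-\theta|>16A\delta_n)\le\frac C{\sqrt n}+\frac C{A^{1+2\alpha}}+\frac{C\log n}{n\delta_n^{2\alpha}}.
\]
Since $n\delta_n^{2\alpha}=n^{(1-2\alpha)/(1+2\alpha)}$ is a positive power of $n$, the last term tends to zero. This proves the theorem. \qed

\begin{thebibliography}{99}

\bibitem{BBS} Baraud, Y., Birg\'e, L. and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. \emph{Invent. Math.} \textbf{207}. arXiv:1403.6057.

\bibitem{BF} Bercu, B. and Fraysse, P. (2012). A Robbins--Monro procedure for estimation in semiparametric regression models. \emph{Ann. Statist.} \textbf{40} 666--693.

\bibitem{Bi} Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{42}.

\bibitem{BCG} Bobkov, S. G., Chistyakov, G. P. and G\"otze, F. (2014). Fisher information and the central limit theorem. \emph{Probab. Theory Related Fields} \textbf{159}.

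\bibitem{DGT} Dalalyan, A. S., Golubev, G. K. and Tsybakov, A. B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. \emph{Ann. Statist.} \textbf{34} 169--201.

\bibitem{En} Enflo, P. (1969). On the nonexistence of uniform homeomorphisms between $L_p$-spaces. \emph{Ark. Mat.} \textbf{8}.

\bibitem{FP} Feyel, D. and de La Pradelle, A. (2006). Curvilinear integrals along enriched paths. \emph{Electron. J. Probab.} \textbf{11}.

\bibitem{Fr} Fraysse, P. (2013). Estimation of the shift parameter in regression models with unknown distribution of the observations. arXiv:1312.5862.

\bibitem{GLM} Gamboa, F., Loubes, J.-M. and Maza, E. (2007). Semi-parametric estimation of shifts. \emph{Electron. J. Stat.} \textbf{1}. arXiv:0712.1936.

\bibitem{IH} Ibragimov, I. A. and Has'minskii, R. Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer, New York.

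\bibitem{KT} Korostelev, A. P. and Tsybakov, A. B. (1993). \emph{Minimax Theory of Image Reconstruction}. Springer, New York.

\bibitem{LC} Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} \textbf{1}.

\bibitem{RS} Rei{\ss}, M. and Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models. \emph{Bernoulli} \textbf{23}. arXiv:1407.4229.

\bibitem{RR} Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} \textbf{16}.

\bibitem{SGWH} Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. \emph{Ann. Statist.} \textbf{48}.

\bibitem{St} Stein, E. M. (1993). \emph{Harmonic Analysis}. Princeton University Press.

\bibitem{Vi} Vimond, M. (2010). Efficient estimation for a subclass of shape invariant models. \emph{Ann. Statist.} \textbf{38}.

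\bibitem{Yo} Young, L. C. (1936). An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Math.} \textbf{67}.

\end{thebibliography}

\end{document}
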